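# Sharp Integral-Gain Thresholds for Sufficiently Damped Matching-Controlled Converters on Passive Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching control makes the frequency of a grid-forming converter proportional to its DC voltage, and a PID loop on that voltage then regulates the frequency. We ask which PID gains give global stability on *every* balanced passive linear network. We use the averaged model with constant modulation amplitude and a common frequency reference, retain all electromagnetic dynamics, and assume an explicit lower bound on the DC-side damping. In this setting, $N$ identical converters are globally stable on all islanded passive networks if and only if $K_i\ge(1+\sqrt N)\mu^2\omega_0/(8R)$. Here $K_i$ is the integral gain, $\mu$ the modulation amplitude, $\omega_0$ the nominal frequency and $R$ the filter resistance. Below this value some RLC network causes instability, whatever the proportional gain. We also find the exact threshold for heterogeneous converters, and for prescribed operating points on networks with stiff sources. The latter equals the threshold for large-signal passivity in a frame shared by all converters.

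## 1 Introduction

A grid-forming converter is usually tuned before the network it will feed is known. Lines, capacitor banks, filters and further converters may be added later, and each brings its own resonances. It is therefore useful to know whether one tuning is stable with all of them.

The matching control of Arghir, Jouini and Dörfler (2018) drives the modulation angle by the DC voltage, so that the converter obeys the equations of a synchronous machine. Those authors add a PID loop on the DC side. They prove global stability for one converter whose load is static in the converter's own $dq$-frame. In their analysis the proportional gain provides stability and the integral gain removes the frequency error. They note that their passivity certificate does not extend to several converters, because each converter has its own frame.

The machine certificates of Caliskan and Tabuada (2014), Monshizadeh et al. (2019) and Khodabakhshloo et al. (2026) are also written in a rotor frame. In a common frame, devices with frequency droop fail to be passive at low frequency (Dey and Kulkarni, 2021). Jiang (2026) shows this failure for a generating machine and obtains local stability from a modified supply rate. Large-signal certificates are available for other control laws, including matching with energy shaping on an infinite bus (Arghir and Dörfler, 2020) and virtual oscillators (He and Dörfler, 2023). The closest result to ours is that of Miller et al. (2025). They give sufficient conditions for network-independent passivity of hybrid angle control (Tayyebi et al., 2023), which adds an angle feedback to the matching law. To our knowledge, no necessary and sufficient global condition has been given for the original controller on an unknown dynamic network.

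Two older ideas enter our argument. The first is that an integrated frequency error is an angle feedback. For swing equations with lossless static lines, this gives global convergence for every positive integral gain (Zhao et al., 2015). The second is that stability against all passive environments forces passivity (Colgate and Hogan, 1988; Khong and van der Schaft, 2018). These converse theorems do not answer our question. Our environments are restricted to balanced time-invariant circuits, and they also set the operating point of a nonlinear plant.

We make three contributions, all for constant modulation amplitude and a common frequency reference.

1. Under an explicit damping condition, we find the exact integral gain at which the converter becomes passive in the common frame at a given operating point. The same gain is necessary and sufficient for global stability on all passive linear networks with stiff sources that support this operating point (Theorem 4). For a family of discs of operating points, we find the exact passivity threshold for any damping (Theorem 5).
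2. Under the same damping condition, we characterize the gains for which $N$ heterogeneous converters are globally stable on all islanded passive linear networks (Theorem 7).
3. We show that without integral action, no proportional gain gives this guarantee, even locally and for one converter (Corollary 8).

Section 2 sets up the models. Section 3 treats passivity and prescribed operating points, and Section 4 treats arbitrary islanded networks. Section 5 evaluates the thresholds for a published design, and Section 6 concludes.

## 2 The Converter Model, the Network Model, and the Objectives

### 2.1 Preliminaries and coordinates

We identify the $\alpha\beta$-plane with $\mathbb C$ and divide all AC quantities by $je^{j\omega_0t}$, where $\omega_0>0$. We call the result the *common frame*. A star marks a steady-state value, a tilde the deviation from it, and a bar the complex conjugate.

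The Hermitian part of a complex symmetric matrix is its real part. Hence the symmetric matrices with positive definite real part are closed under inversion.

### 2.2 Converter model

Let $\theta$ be the modulation angle and $\delta=\theta-\omega_0t\in\mathbb R$. The averaged converter and the controller of Arghir et al. (2018) read

$$
\begin{aligned}
C_{dc}\dot v_{dc}&=-G_{dc}v_{dc}+i_{dc}-\tfrac{\mu}{2}\operatorname{Re}(e^{-j\delta}i),\\
L\dot i&=-(R+j\omega_0L)i-v+\tfrac\mu2v_{dc}e^{j\delta},\\
C\dot v&=-j\omega_0Cv+i-i_o,\\
\dot\theta&=\eta v_{dc},\qquad \dot\xi=v_{dc}-v_r,\qquad \eta=\omega_0/v_r,\\
i_{dc}&=i_r-K_p(v_{dc}-v_r)-K_i\xi-K_d\dot v_{dc}.
\end{aligned}
$$

The circuit parameters, the amplitude $\mu$ and the reference $v_r$ are positive constants, and $K_p,K_i,K_d\ge0$. The output current $i_o$ includes the current in the filter's shunt conductance, which we count as part of the network.

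Since $\dot\delta=\eta\dot\xi$, the quantity $\delta-\eta\xi$ is conserved. Put $E=\mu v_r/2$ and

$$
(M,D,K)=\frac{v_r^2}{\omega_0}\,\big(C_{dc}+K_d,\;G_{dc}+K_p,\;K_i\big).
$$

Eliminating $\xi$ and $v_{dc}$ gives, without approximation,

$$
\begin{aligned}
M\ddot\delta+D\dot\delta+K\delta&=c-E\operatorname{Re}(e^{-j\delta}i),\\
L\dot i&=-(R+j\omega_0L)i-v+v_x,\\
C\dot v&=-j\omega_0Cv+i-i_o,
\end{aligned}\tag{1}
$$

where $v_x=E(1+\dot\delta/\omega_0)e^{j\delta}$ and $c=v_r(i_r-G_{dc}v_r)+K(\delta(0)-\eta\xi(0))$. If $K>0$, every $c\in\mathbb R$ arises from some initial condition. All stability statements refer to (1) with $c$ fixed.

An *operating point* is an equilibrium of (1) for some $c$ and some constant input $i_o^*$. It has frequency $\omega_0$ and DC voltage $v_r$. Its complex power at the switching node is $S^*=P^*+jQ^*=v_x^*\overline{i^*}$.

We will use the constants

$$
p=\frac{E^2}{2R},\qquad b=D+\frac p{\omega_0},\qquad \beta=b^2-\frac{p^2}{\omega_0^2}=D(2b-D).
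$$

The converter is *sufficiently damped* if $\beta\ge2Mp$, that is, if

$$
(G_{dc}+K_p)\Big(G_{dc}+K_p+\frac{\mu^2}{4R}\Big)\ \ge\ (C_{dc}+K_d)\frac{\mu^2\omega_0}{4R}.\tag{2}
$$

This condition involves neither $K_i$, the operating point nor the network.

### 2.3 Network model

Consider $N$ converters with the same $\omega_0$ and otherwise arbitrary parameters. We stack their signals into vectors and their parameters into diagonal matrices.

**Definition (Admissible network).** A network is *admissible* if it has the form

$$
\dot\zeta=(\mathsf A-j\omega_0I)\zeta+\mathsf Bv,\qquad i_o=Gv+\mathsf C\zeta+\mathsf Dv+i_s,
$$

where $G\succ0$ is diagonal, $i_s\in\mathbb C^N$ is constant, $\mathsf A$ is Hurwitz, and some Hermitian $\mathsf P\succ0$ satisfies

$$
\operatorname{Re}\zeta^H\mathsf P(\mathsf A\zeta+\mathsf Bv)\le\operatorname{Re}v^H(\mathsf C\zeta+\mathsf Dv)\quad\text{for all }\zeta,v.\tag{3}
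$$

It is *islanded* if $i_s=0$. Its admittance is $Y(s)=G+\mathsf D+\mathsf C(sI-\mathsf A)^{-1}\mathsf B$. It is an *RLC network* if $Y$ is the admittance of a circuit of resistors, inductors, capacitors and ideal transformers.

The conductances $G$ may be arbitrarily small, and $i_s$ represents stiff sources at frequency $\omega_0$. The class contains the impedance loads and the line model of Arghir et al. (2018). It does not contain their current source locked to the converter angle.

By the positive real lemma (Anderson and Vongpanitlerd, 1973), every minimal realization of a proper, real rational, positive real matrix satisfies (3) for some $\mathsf P\succ0$.

For $v_x=0$ and $i_s=0$, the energy $\frac12(i^HLi+v^HCv+\zeta^H\mathsf P\zeta)$ decreases at least at the rate $i^HRi+v^HGv$. Since $\mathsf A$ is Hurwitz, the linear AC subsystem with state $(i,v,\zeta)$ is therefore Hurwitz. Its transfer matrix from $v_x$ to $i$ is $Y_x(s+j\omega_0)$, where

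$$
Y_x(s)=\big(R+sL+(sC+Y(s))^{-1}\big)^{-1}.\tag{4}
$$

### 2.4 Objectives

We seek the exact gains for each of two properties.

*(i) Passivity in the common frame.* A converter is *passive at an operating point* if some finite nonnegative function $\mathcal V$ of its state satisfies

$$
\mathcal V\big|_{t=T}-\mathcal V\big|_{t=0}\le\int_0^T\sigma\,dt,\qquad \sigma=-\operatorname{Re}(\bar{\tilde v}\,\tilde i_o),
$$

along all solutions of (1) with continuous input $i_o$.

*(ii) Network-independent global stability.* The closed loop has a globally asymptotically stable (GAS) equilibrium for every network in a given class.

## 3 Passivity in the Common Frame

### 3.1 Power balance and storage function

Fix one converter and an operating point. Shifting $\delta$, rotating the AC variables and adjusting $c$ leaves $\sigma$ and $S^*$ unchanged. We may thus assume $\delta^*=0$, so that $c=P^*$ and $Ei^*=P^*-jQ^*$. Define

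$$
\varphi(\delta)=K\delta+(P^*-p)(\cos\delta-1)-Q^*\sin\delta,\qquad \chi(\delta)=2p\,|\sin(\delta/2)|.
$$

**Lemma 1 (Power balance).** *Let $\mathcal H=\frac12(L|\tilde i|^2+C|\tilde v|^2)$ and $f=M\ddot\delta+b\dot\delta+\varphi(\delta)$. Along every solution of (1) there is a real signal $g$ such that*

$$
2p(\sigma-\dot{\mathcal H})=f^2+g^2-\chi(\delta)^2\Big(1+\frac{\dot\delta}{\omega_0}\Big)-\frac{p^2}{\omega_0^2}\dot\delta^2.\tag{5}
$$

*Conversely, every smooth $\delta(t)$ belongs to a solution with $g=0$ for a suitable input. If $\delta$ is constant or periodic, so are this solution and its input.*

**Proof.** Introduce the scattering variables $u=\tilde v_x/E=(1+\dot\delta/\omega_0)e^{j\delta}-1$ and $n=E\tilde i-pu$. The last two equations of (1), together with $E^2=2pR$, give

$$
2p(\sigma-\dot{\mathcal H})=2p\big(R|\tilde i|^2-E\operatorname{Re}(\bar u\tilde i)\big)=|n|^2-p^2|u|^2 .
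$$

Expanding the square gives $p^2|u|^2=\chi^2(1+\dot\delta/\omega_0)+p^2\dot\delta^2/\omega_0^2$. Moreover,

$$
\operatorname{Re}(e^{-j\delta}n)=E\operatorname{Re}(e^{-j\delta}i)-P^*\cos\delta+Q^*\sin\delta-p\big(1+\dot\delta/\omega_0-\cos\delta\big).
$$

Hence the first equation of (1) is equivalent to $\operatorname{Re}(e^{-j\delta}n)=-f$. This proves (5) with $g=\operatorname{Im}(e^{-j\delta}n)$.

For the converse, set $\tilde i=(pu-fe^{j\delta})/E$. Then solve the second equation of (1) for $v$ and the third for $i_o$. $\square$

The storage function below has an angle–frequency cross term, a classical device for pendulum equations that Jiang (2026) also uses locally. We leave its shape free, and the right choice of shape makes the resulting conditions exact.

**Lemma 2 (Storage function).** *Let $K>0$. Suppose that $\psi:\mathbb R\to\mathbb R$ has Lipschitz constant at most $\beta/(2M)$, that $\psi(0)=0$, and that for all $\delta\neq0$*

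$$
0\le\frac{\psi(\delta)}\delta\le\frac{\varphi(\delta)}\delta,\qquad 2\varphi\psi-\psi^2\ge\chi^2.\tag{6}
$$

*Then the converter is passive with storage function $\mathcal V=\mathcal H+\mathcal W/(2p)$, where*

$$
\mathcal W=Mb\,\dot\delta^2+2M\psi(\delta)\dot\delta+\int_0^\delta\Big(2b\,\varphi(x)-\frac{\chi(x)^2}{\omega_0}\Big)dx .
$$

*The function $\mathcal V$ is locally Lipschitz, positive definite and radially unbounded.*

**Proof.** Let $h=b\dot\delta+\psi$. Then

$$
f^2-(f-h)^2=2M(b\dot\delta+\psi)\ddot\delta+2b\varphi\dot\delta+b^2\dot\delta^2+2\varphi\psi-\psi^2 .
$$

Write $\dot\psi=\frac d{dt}\psi(\delta(t))$. Subtracting $\dot{\mathcal W}$ from (5) gives, for almost all $t$,

$$
2p(\sigma-\dot{\mathcal V})=g^2+(f-h)^2+\big(\beta\dot\delta^2-2M\dot\psi\dot\delta\big)+\big(2\varphi\psi-\psi^2-\chi^2\big).
$$

All four terms are nonnegative, which proves the dissipation inequality.

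It remains to bound $\mathcal W$ from below. By (6), $\varphi$ has the sign of $\delta$ and $|\varphi|\ge\chi$. Also $\varphi(\delta)-K\delta$ is bounded. Hence $\Phi(\delta)=\int_0^\delta\varphi$ is positive definite and radially unbounded. Since $\chi\le2p$ and $|\psi|\le|\varphi|$,

$$
\Big|\int_0^\delta\chi^2\Big|\le2p\,\Phi(\delta),\qquad M\psi(\delta)^2=\int_0^\delta2M\psi\psi'\le\beta\,\Phi(\delta).
$$

Completing the square in $\dot\delta$ and using $2b-2p/\omega_0-\beta/b=D^2/b$, we obtain

$$
\mathcal W\ge Mb\Big(\dot\delta+\frac\psi b\Big)^2+\frac{D^2}{b}\,\Phi(\delta).\qquad\square
$$

**Proposition 3 (Interconnection).** *Consider an equilibrium of $N$ converters on an admissible network. If every converter satisfies the hypotheses of Lemma 2 at its operating point, then the equilibrium is GAS.*

**Proof.** The function $\sum_k\mathcal V_k+\frac12\tilde\zeta^H\mathsf P\tilde\zeta$ is positive definite and radially unbounded. By Lemma 2 and (3), its derivative is at most $-\tilde v^HG\tilde v$ almost everywhere. So the equilibrium is stable and all solutions are bounded.

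By the invariance principle, each limit set consists of bounded complete solutions with $\tilde v\equiv0$. On such a solution $\tilde\zeta\equiv0$, because $\mathsf A$ is Hurwitz. It follows in turn that $\tilde i_o$, $\tilde i$ and $\tilde v_x$ vanish.

Thus $(1+\dot\delta_k/\omega_0)e^{j\tilde\delta_k}=1$ for each $k$. This forces $\tilde\delta_k\in\pi\mathbb Z$, so $\tilde\delta_k$ is constant and $e^{j\tilde\delta_k}=1$. The first equation of (1) then gives $K_k\tilde\delta_k=0$. $\square$

### 3.2 The exact threshold at a prescribed operating point

For $S=P+jQ$ define

$$
\Gamma(S)=\sup_{x>0}\frac{p|\sin x|+|p-P|\sin^2x+Q\sin x\cos x}{x}.\tag{7}
$$

Taking $x=\pi/2$ shows that $\Gamma(S)>0$. Letting $x\to0$ shows that $\Gamma(S)\ge p+Q$.

**Theorem 4 (Prescribed operating points).** *Fix an operating point for each of $N$ converters, all satisfying (2). The following statements are equivalent.*

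1. *$K_k\ge\Gamma_k(S_k^*)$ for every $k$.*
2. *Every converter is passive at its operating point.*
3. *On every admissible network for which these operating points form an equilibrium, that equilibrium is GAS.*

*Statements 2 and 3 each imply statement 1 even without (2).*

**Proof.** We drop the index $k$. For $x>0$,

$$
\pm\varphi(\pm2x)=2Kx\mp2(P^*-p)\sin^2x-2Q^*\sin x\cos x .
$$

Hence $K\ge\Gamma(S^*)$ holds if and only if $\operatorname{sgn}(\delta)\varphi(\delta)\ge\chi(\delta)$ for all $\delta$.

Assume statement 1. The function $\psi=\operatorname{sgn}(\delta)\chi$ satisfies (6). Its Lipschitz constant is $p$, which is at most $\beta/(2M)$ by (2). Lemma 2 and Proposition 3 give statements 2 and 3.

Now assume $K<\Gamma(S^*)$ for one converter. We claim that

$$
|\varphi(\delta_1)|<\chi(\delta_1)\quad\text{for some }0<|\delta_1|<2\pi.\tag{8}
$$

The numerator in (7) is $\pi$-periodic and $K\ge0$. So the ratio $\operatorname{sgn}(\delta)\varphi/\chi$ is below $1$ at some point with $0<|\delta|<2\pi$. If $K>0$, this ratio tends to $+\infty$ as $|\delta|\to2\pi$, and (8) follows by continuity. If $K=0$, then for $0<x<\pi$ we have $|\varphi(2x)|/\chi(2x)=|(P^*-p)\sin x+Q^*\cos x|/p$. The right-hand side has a zero in $[0,\pi]$, so (8) holds again.

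By Lemma 1 and (8), there is a constant solution with $\delta\equiv\delta_1$ and $\sigma<0$. This contradicts statement 2.

For this solution $\tilde v\neq0$, and $y=\tilde i_o/\tilde v$ has positive real part. Connect the following three elements in parallel to the converter: a conductance $G\in(0,\operatorname{Re}y)$, a series RLC branch with admittance $y-G$ at $j\omega_0$, and the source $i_s=i_o^*-yv^*$. Terminate every other converter by a conductance and a source that support its operating point. This network is admissible, and both $\delta=0$ and $\delta=\delta_1$ give equilibria with the same $c$. So statement 3 fails. $\square$

At no load, $\Gamma(0)=p\max_{0<x<\pi}(\sin x+\sin^2x)/x\approx1.553\,p$, whereas the limit $x\to0$ gives only $p$. The threshold is thus set by a finite angle excursion, of about $1.86$ rad.

### 3.3 Arbitrary damping

When (2) fails, oscillatory motions can be more critical than constant ones. The threshold still has a closed form on discs of operating points centred at $p$. These are the sets needed in Section 4. Define

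$$
\alpha=\min\Big\{p,\frac\beta{2M}\Big\},\qquad\Theta=\frac{p^2+\alpha^2}{2\alpha}.
$$

Then $\Theta\ge p\ge\alpha$, and $\Theta=p$ exactly when (2) holds.

**Theorem 5 (Discs of operating points).** *Let $a\ge0$. A converter is passive at every operating point with $|S^*-p|\le a$ if and only if $K\ge a+\Theta$. In that case the hypotheses of Lemma 2 hold with $\psi(\delta)=\alpha\delta$.*

**Proof.** We have $\varphi(\delta)-K\delta=\operatorname{Re}\big((e^{-j\delta}-1)(\overline{S^*}-p)\big)$, whose modulus is at most $a|\delta|$. If $K\ge a+\Theta$, then $\varphi(\delta)/\delta\ge\Theta\ge\alpha$ and

$$
2\varphi\psi-\psi^2\ge(2\alpha\Theta-\alpha^2)\delta^2=p^2\delta^2\ge\chi^2 .
$$

So Lemma 2 applies.

Conversely, let $K'=K-a<\Theta$ and take $S^*=p+ja$, so that $\varphi'(0)=K'$. If $K'<p$, then $K<\Gamma(S^*)$, and the last sentence of Theorem 4 excludes passivity.

Otherwise $p\le K'<\Theta$, which forces $\alpha=\beta/(2M)<p$. Put $\Omega^2=(K'-\alpha)/M$, and take the periodic solution of Lemma 1 with $\delta=\varepsilon\cos\Omega t$. By (5), the mean of $2p\sigma$ over a period is

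$$
\frac{\varepsilon^2}2\big[(K'-M\Omega^2)^2+\beta\Omega^2-p^2\big]+O(\varepsilon^3)=\varepsilon^2\alpha(K'-\Theta)+O(\varepsilon^3).
$$

This is negative for small $\varepsilon$, which excludes passivity. $\square$

## 4 Global Stability on All Islanded Networks

### 4.1 A destabilizing RLC network

The counterexample in Theorem 4 uses a stiff source. In an islanded network, a sharply tuned resonator can play the part of that source for long enough to cause instability. We call an equilibrium *exponentially unstable* if its linearization has an eigenvalue with positive real part.

**Proposition 6 (Instability at an unchanged operating point).** *Let $Y_0$ be symmetric with positive definite real part. Consider $N$ converters, with arbitrary nonnegative gains, at operating points satisfying $i_o^*=Y_0v^*$. Suppose that*

$$
K_k<p_k+Q_k^*\quad\text{for some }k.
$$

*Then there is an islanded admissible RLC network with $Y(j\omega_0)=Y_0$ on which these operating points form an exponentially unstable equilibrium. For $N=1$, no transformer is needed.*

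**Proof.** *Step 1: the network.* For $r>0$ put $y_l=(R_l+r-jR_l)^{-1}$. As $r\to0$, we have $E_l^2\operatorname{Im}y_l\to p_l$. Fix $r$ so that

$$
K_k-Q_k^*-E_k^2\operatorname{Im}y_k<0.\tag{9}
$$

Let $Y_1$ be the diagonal matrix with entries $(r-jR_l-j\omega_0L_l)^{-1}-j\omega_0C_l$. Its real part is positive definite. Substituting $Y_1$ for $Y$ in (4) at $s=j\omega_0$ gives $\operatorname{diag}(y_l)$.

Choose $\gamma>0$ with $\operatorname{Re}Y_m\succ\gamma I$ for $m=0,1$. Each $(Y_m-\gamma I)^{-1}$ is symmetric with positive definite real part. It therefore equals $Z_m(j\omega_0)$ for some

$$
Z_m(s)=\mathsf R_m+s\mathsf L_m+s^{-1}\mathsf S_m
$$

with real symmetric positive definite coefficients. For $m=1$ we take them diagonal. With $q(s)=s+\omega_0^2/s$ and $\lambda>0$, define

$$
Y^\lambda(s)=\gamma I+\big(Z_0(s)+\lambda q(s)I\big)^{-1}+\Big(Z_1(s)+\frac1{\lambda q(s)}I\Big)^{-1}.
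$$

This is the admittance of an RLC network. The block $Z_0$ lies behind series resonators and $Z_1$ behind parallel resonators, all tuned to $\omega_0$. Transformers are needed only for the off-diagonal entries of $Z_0$.

For $\operatorname{Re}s>0$ we have $\operatorname{Re}q(s)>0$. So the two bracketed matrices have Hermitian parts at least $\mathsf R_0$ and $\mathsf R_1$, and their inverses are bounded and positive real. Hence $Y^\lambda-\gamma I$ is proper, stable and positive real, and a minimal realization gives an admissible network.

Since $q(j\omega_0)=0$, we have $Y^\lambda(j\omega_0)=Y_0$. The given operating points thus form an equilibrium for every $\lambda$.

*Step 2: the linearization.* To first order, $\tilde v_{x,l}=v_{x,l}^*(j\tilde\delta_l+\dot{\tilde\delta}_l/\omega_0)$. The variation of $E_l\operatorname{Re}(e^{-j\delta_l}i_l)$ is $\operatorname{Re}(\overline{v_{x,l}^*}\,\tilde i_l)-Q_l^*\tilde\delta_l$. Let $X=\operatorname{diag}(v_{x,l}^*)$, let $Y_x^\lambda$ be given by (4) with $Y=Y^\lambda$, and set

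$$
\begin{aligned}
T^\lambda(s)&=(j+s/\omega_0)\,\bar X\,Y_x^\lambda(s+j\omega_0)\,X,\\
\mathcal K^\lambda(s)&=Ms^2+Ds+K-\operatorname{diag}(Q_l^*)+\tfrac12\big(T^\lambda(s)+\overline{T^\lambda(\bar s)}\big).
\end{aligned}
$$

The matrix $\mathcal K^\lambda$ is analytic in $\operatorname{Re}s>0$. Suppose $\mathcal K^\lambda(s)z=0$ there, with $z\ne0$. Then $\tilde\delta=\operatorname{Re}(ze^{st})$, together with the forced response of the AC subsystem, is an exponentially growing solution of the linearization. It suffices to find a zero of $\det\mathcal K^\lambda$ in this half-plane.

*Step 3: the limit $\lambda\to\infty$.* Locally uniformly in $\operatorname{Re}s>0$, the admittance $Y^\lambda$ tends to $\gamma I+Z_1^{-1}$. This limit is diagonal and equals $Y_1$ at $j\omega_0$. Thus $\mathcal K^\lambda$ tends locally uniformly to a diagonal analytic matrix $\mathcal K^\infty$, which is real for $s>0$.

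By (4), the entries of the limit of $Y^\lambda_x$ are bounded by $1/R_l$. So every diagonal entry of $\mathcal K^\infty(s)$ tends to $+\infty$ as $s\to+\infty$. As $s\to0^+$, the $k$th entry tends to the negative number in (9).

Consequently $\det\mathcal K^\infty$ has a zero $s_0>0$ and does not vanish identically. By Hurwitz's theorem, $\det\mathcal K^\lambda$ has a zero near $s_0$ for all large $\lambda$. $\square$

### 4.2 The exact threshold

**Theorem 7 (Network-independent global stability).** *Consider $N$ converters with $K_k>0$, all satisfying (2), and let $p_\Sigma=p_1+\dots+p_N$. The following statements are equivalent.*

1. *For every islanded admissible network and every $c\in\mathbb R^N$, the closed loop has a GAS equilibrium.*
2. *No islanded admissible RLC network and no $c\in\mathbb R^N$ give an exponentially unstable equilibrium.*
3. *For every $k$,*

$$
K_k\ \ge\ p_k+\sqrt{p_k\,p_\Sigma}.\tag{10}
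$$

*Without (2), the implications $1\Rightarrow2\Rightarrow3$ remain valid, and statement 1 holds whenever $K_k\ge\Theta_k+\sqrt{p_kp_\Sigma}$ for every $k$.*

**Proof.** $3\Rightarrow1$. Under (2) we have $\Theta_k=p_k$. So it is enough to treat the condition $K_k\ge\Theta_k+\sqrt{p_kp_\Sigma}$ with arbitrary damping.

For constant $\delta$, the AC subsystem has a unique equilibrium. The resulting vector $P(\delta)$ of active powers is continuous and bounded. By Brouwer's theorem, the map $\delta\mapsto K^{-1}(c-P(\delta))$ has a fixed point. This gives an equilibrium of the closed loop.

At any equilibrium $v^*\neq0$, since otherwise $i_o^*$, $i^*$ and $v_x^*$ would all vanish. Using $R_l|i_l^*|^2=|S_l^*|^2/(2p_l)$ and (3), we obtain

$$
\sum_l\Big(P_l^*-\frac{|S_l^*|^2}{2p_l}\Big)=\operatorname{Re}\big((v^*)^Hi_o^*\big)\ge(v^*)^HGv^*>0 .
$$

Equivalently,

$$
\sum_l\frac{|S_l^*-p_l|^2}{p_l}<p_\Sigma .\tag{11}
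$$

In particular $|S_k^*-p_k|\le\sqrt{p_kp_\Sigma}$ for each $k$. Theorem 5 and Proposition 3 show that the equilibrium is GAS.

$1\Rightarrow2$. A GAS equilibrium is the only equilibrium, and it is not exponentially unstable.

$2\Rightarrow3$. Suppose that (10) fails for some $k$, and choose $\tau\in(0,1)$ with $K_k<p_k+\tau\sqrt{p_kp_\Sigma}$. We construct a steady state in which the sum in (11) comes entirely from the reactive power of converter $k$.

Let $w=(\sqrt{p_1},\dots,\sqrt{p_N})^\top$. Let $U$ be a real symmetric orthogonal matrix that maps $w$ to $\sqrt{p_\Sigma}$ times the $k$th unit vector. A Householder reflection does this, or $U=1$ if $N=1$. Put

$$
Z=R^{1/2}\,\frac{(1-\tau^2)I+2j\tau U}{1+\tau^2}\,R^{1/2},\qquad Y_0=(Z-j\omega_0L)^{-1}-j\omega_0C .
$$

Both matrices are symmetric with positive definite real part. Since $U^2=I$,

$$
(R+Z)^{-1}=\tfrac12R^{-1/2}(I-j\tau U)R^{-1/2}.
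$$

Take $\delta^*=0$, so that $v_x^*=\sqrt2R^{1/2}w$. With the admittance $Y_0$, the steady current is $i^*=(R+Z)^{-1}v_x^*$. Hence $E_ki_k^*=p_k-j\tau\sqrt{p_kp_\Sigma}$, that is, $Q_k^*=\tau\sqrt{p_kp_\Sigma}$. Setting $c=P^*$ makes this a set of operating points with $K_k<p_k+Q_k^*$. Proposition 6 now contradicts statement 2. $\square$

For identical converters, (10) reads

$$
K_i\ \ge\ \big(1+\sqrt N\big)\,\frac{\mu^2\omega_0}{8R}.\tag{12}
$$

Once (2) holds, this threshold does not depend on $K_p$, $K_d$, $C_{dc}$, $L$ or $C$. The equivalence of statements 1 and 2 also shows that, over this class of networks, global stability requires no more gain than small-signal stability.

### 4.3 Control without integral action

Without integrators, the steady frequency depends on the load. Any positive steady frequency can be taken as $\omega_0$ by redefining $v_r$ and $i_r$, which leaves the control law unchanged.

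**Corollary 8 (No proportional gain suffices).** *Let $K_i=0$ for all converters, with arbitrary $K_p,K_d\ge0$. Consider an equilibrium on an islanded admissible network with symmetric $Y(j\omega_0)$. Then some islanded admissible RLC network with the same admittance at $j\omega_0$ makes the same operating points exponentially unstable.*

**Proof.** The derivation of (11) did not use $K_k>0$. It gives $\sum_l(Q_l^*)^2/p_l<\sum_lp_l$, so $p_k+Q_k^*>0=K_k$ for some $k$. Proposition 6 applies. $\square$

This is consistent with the stability theorems of Arghir et al. (2018). Their load has no dynamics in the converter frame, whereas the instability here comes from a resonance of the load.

**Remark 9 (Other DC-side controllers).** The proof of Proposition 6 uses three properties of $Ms^2+Ds+K$. It is analytic in $\operatorname{Re}s>0$, it tends to $K$ as $s\to0^+$, and it is real and grows at least quadratically along the positive axis. The proposition therefore holds for every rational positive real DC-side controller, with $K_i$ replaced by the controller's residue at the origin. In particular, a leaky integrator counts as $K_i=0$.

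## 5 Numerical Case Study

We evaluate the formulas for the 10 kW design of Arghir et al. (2018). In SI units it has $R=0.1$, $C_{dc}=10^{-3}$, $G_{dc}=0.1$, $v_r=1000$, $\mu=0.33$, $\omega_0=100\pi$, $K_p=1$ and $K_d=0$. Condition (2) holds with a wide margin, since it reads $1.51\ge0.086$. Furthermore $p\approx136$ kW and $\mu^2\omega_0/(8R)\approx42.8$.

| Requirement | Result | Threshold for $K_i$ |
|---|---|---|
| Passivity at $S^*=0$ | Theorem 4 | 66.4 |
| Passivity at $S^*=10$ kW | Theorem 4 | 64.2 |
| All islanded networks, $N=1$ | Theorem 7 | 85.5 |
| All islanded networks, $N=2$ | Theorem 7 | 103.2 |
| All islanded networks, $N=10$ | Theorem 7 | 178.0 |

The published gain $K_i=10$ satisfies $K<p+Q^*$ throughout the range $|S^*|\le10$ kVA. By Proposition 6, each islanded operating point of a single converter in this range is destabilized by an RLC load that draws the same steady current. Raising $K_p$ does not change this conclusion.

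The growth of (12) with $N$ comes from networks that load one converter far beyond its rating. From (7) and the Cauchy–Schwarz inequality, $\Gamma(S)\le\Gamma(0)+|S|$. By Theorem 4, the gain $K_i=70$ therefore makes every equilibrium with all $|S_k^*|\le10$ kVA globally asymptotically stable. This holds for any number of these converters and any admissible network.

## 6 Conclusions

For sufficiently damped matching-controlled converters, the integral gain decides whether global stability holds on every passive linear network. We found the exact thresholds: (7) for prescribed operating points and (10) for arbitrary islanded networks. The control law needs no modification and no AC measurement.

The guarantee requires a common frequency reference. It also gives up power sharing by frequency droop, since the steady state depends on the initial states of the integrators. Corollary 8 and Remark 9 show that a guarantee for all passive networks is impossible with positive real DC-side controllers that lack integral action.

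Our results concern the averaged model with constant modulation amplitude and no current limits. When (2) fails, Theorem 5 remains exact, but Theorem 7 leaves a gap of $\Theta_k-p_k$ between its necessary and sufficient conditions. Closing this gap and including amplitude control are open problems.
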